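# Optimal sample sizes for estimating means of bounded random variables under a mixed error criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate a bounded mean to within a prescribed absolute or relative error, assuming only that the samples share a conditional mean. We prove that, for a suitable randomized estimator, the sample size given by the normal approximation is rigorously sufficient at every confidence level of at least 80%. No correction term is needed. At the 95% level this nearly halves the sample sizes of Chen and Chen (2015), and a nonrandomized version also improves their formulae for all parameter values. We then determine the minimum sample size over all estimators, with a second-order term given by the Airy function.

*Keywords:* Sample size; Mixed error criterion; Bounded random variable; Minimax estimation

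## 1. Introduction

In Monte Carlo simulation and in the planning of experiments, the number of samples often has to be fixed when nothing is known about their distribution except its range. Let $a<b$, and let $X_1,X_2,\ldots$ satisfy

$$a\le X_k\le b,\qquad \mathbb E[X_k\mid X_1,\ldots,X_{k-1}]=\mu\qquad\text{almost surely for all }k. \tag{1}$$

Given a margin of absolute error $\varepsilon>0$ and a margin of relative error $\eta>0$, put $r(\mu)=\max(\varepsilon,\eta|\mu|)$. An estimator $\widehat\mu$ meets the *mixed error criterion* with confidence parameter $\delta\in(0,1)$ if

$$\mathbb P\{|\widehat\mu-\mu|<r(\mu)\}\ge 1-\delta \tag{2}$$

for every $\mu\in[a,b]$ and every process satisfying (1).

The largest variance compatible with the mean $\mu$ is $v(\mu)=(\mu-a)(b-\mu)$. Define

$$V=\max_{a\le\mu\le b}\frac{v(\mu)}{r(\mu)^2}. \tag{3}$$

The central limit theorem suggests the sample size $z_{\delta/2}^2V$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. For the sample mean $\overline X_n$ this can be too small, even with Bernoulli samples. Chen and Chen (2015, Theorems 3 and 4) derived rigorous explicit formulae for $\overline X_n$. As shown in Section 3, these are always at least $2V\ln(2/\delta)$. For $\delta=0.05$, the two multipliers of $V$ are $3.84$ and $7.38$.

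Several lines of work bear on this gap. Bentkus (2004) sharpened Hoeffding's martingale inequalities, and Kato (2019) found exact tail bounds for symmetrically bounded increments. For Bernoulli samples, Chen (2007) computed numerically the exact sample size of $\overline X_n$ under the mixed criterion. Lorden's Push algorithm computes shortest fixed-width binomial intervals (see Bartroff and Chakraborty, 2025). More recently, Ming et al. (2026) and Martinez-Taboada and Ramdas (2026) obtained finite-sample confidence intervals of asymptotically Gaussian width, the latter valid under (1). Their efficiency statements are limits, so they do not supply a guaranteed sample size.

In this paper we show that $n\ge z_{\delta/2}^2V$ is sufficient for all $a,b,\varepsilon,\eta$ and all $\delta\le0.2$. For small margins, no estimator can improve the leading constant. Moreover, $\overline X_n$ cannot attain it under (1), so the result is beyond the reach of any tail inequality for the sample mean.

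Section 2 proves a binomial inequality, and Section 3 derives the sample size formulae from it. Section 4 treats the minimum sample size. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. Binomial inequalities

We use two standard devices: random rounding to Bernoulli variables (see, e.g., Huber, 2017), and smoothing a count by a uniform variable (Stevens, 1950). Put $\theta(x)=(x-a)/(b-a)$. Let $U_0,U_1,\ldots$ be independent uniform variables on $(0,1)$, independent of the samples, and define

$$B_k=\mathbf 1\{U_k\le\theta(X_k)\},\qquad S=\sum_{k=1}^nB_k,\qquad T=S+U_0 .$$

**Lemma 1.** *Under (1), $S$ is binomial with parameters $n$ and $\theta(\mu)$.*

**Proof.** Given $(X_i,U_i)_{1\le i<k}$, the probability that $B_k=1$ is the conditional mean of $\theta(X_k)$, which is $\theta(\mu)$. Hence the $B_k$ are i.i.d. □

Let $f_p(j)=\binom nj p^j(1-p)^{n-j}$. When $\theta(\mu)=p$, the distribution function of $T$ is

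$$F_p(k+u)=\sum_{j<k}f_p(j)+uf_p(k),\qquad k\in\{0,\ldots,n\},\quad 0\le u\le1 .$$

Write $\phi$ and $\overline\Phi$ for the standard normal density and upper tail, and define

$$G(x)=\max\{2\overline\Phi(\sqrt x),\,e^{-x}\}.$$

The next lemma is the two-dimensional case of a theorem of Székely and Bakirov (2003). Appendix A contains a short proof.

**Lemma 2.** *Let $Z_1,Z_2$ be independent standard normal variables. Then $\mathbb P\{cZ_1^2+(1-c)Z_2^2>x\}\le G(x)$ for $c\in[0,1]$ and $x>0$.*

A single binomial tail can exceed its normal approximation, because of skewness and discreteness. Our main tool shows that a Gaussian bound does hold for the geometric mean of two opposite tails.

**Theorem 1.** *Let $n\ge1$, $0\le p<q\le1$ and $0\le w\le n+1$. Then*

$$2\sqrt{[1-F_p(w)]\,F_q(w)}<G(nD),\qquad\text{where } D=\frac{(q-p)^2}{(p+q)(2-p-q)}. \tag{4}$$

**Proof.** Put

$$x=\sqrt{q(1-p)},\quad y=\sqrt{p(1-q)},\quad s=\sqrt{(1-p)(1-q)},\quad t=\sqrt{pq}.$$

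Since $xy=st$ and $x^2+y^2+s^2+t^2=1$, we have $(s\pm t)^2=1-(x\mp y)^2$.

Assume first that $0<p<q<1$, and write $w=k+u$ as above. Let

$$\gamma=\frac yx\in(0,1),\qquad g_j=\binom nj t^js^{n-j},\qquad c=\sqrt{f_p(k)/f_q(k)}.$$

Then $f_p(j)=c\,g_j\gamma^{j-k}$ and $f_q(j)=c^{-1}g_j\gamma^{k-j}$. By the inequality of arithmetic and geometric means,

$$2\sqrt{[1-F_p(w)]F_q(w)}\le c^{-1}[1-F_p(w)]+cF_q(w)=\sum_{j=0}^ng_j\gamma^{|j-k|}. \tag{5}$$

Let $\tau=(1-\gamma)/(1+\gamma)=(x-y)/(x+y)$. The Poisson kernel

$$P(\xi)=\frac{1-\gamma^2}{1-2\gamma\cos\xi+\gamma^2}=\frac{\tau}{\tau^2\cos^2(\xi/2)+\sin^2(\xi/2)}$$

has Fourier coefficients $\gamma^{|m|}$, $m\in\mathbb Z$. Therefore

$$\sum_{j=0}^n g_j\gamma^{|j-k|}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ik\xi}(s+te^{i\xi})^nP(\xi)\,d\xi\le\frac1{2\pi}\int_{-\pi}^{\pi}|s+te^{i\xi}|^nP(\xi)\,d\xi .$$

Substitute $\tan(\xi/2)=\tau\tan\omega$, so that $P(\xi)\,d\xi=2\,d\omega$. Define

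$$A_1=\frac1{(x-y)^2}-1,\qquad A_2=\frac1{(x+y)^2}-1,\qquad H=A_1\cos^2\omega+A_2\sin^2\omega .$$

These quantities are nonnegative, and

$$|s+te^{i\xi}|^2=\frac{(s+t)^2\cos^2\omega+(s-t)^2\tau^2\sin^2\omega}{\cos^2\omega+\tau^2\sin^2\omega}=\frac H{1+H}.$$

The last step divides the numerator and denominator by $(x-y)^2$. We obtain

$$2\sqrt{[1-F_p(w)]F_q(w)}\le\frac1\pi\int_{-\pi/2}^{\pi/2}\Big(\frac H{1+H}\Big)^{n/2}d\omega . \tag{6}$$

By continuity, (6) also holds when $p=0$ or $q=1$.

Strict convexity of $1/u$ gives $\ln(1+1/H)>1/(H+\frac12)$ for $H>0$. Hence the right side of (6) is strictly less than

$$\frac1\pi\int_{-\pi/2}^{\pi/2}\exp\Big(-\frac n{2H+1}\Big)d\omega=\mathbb P\Big\{\big(A_1+\tfrac12\big)Z_1^2+\big(A_2+\tfrac12\big)Z_2^2>n\Big\}.$$

This identity follows by writing $(Z_1,Z_2)$ in polar coordinates, as in Craig (1991). Finally, $x^2-y^2=q-p$, so the two weights add up to

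$$A_1+A_2+1=\frac{2(p+q-2pq)}{(q-p)^2}-1=\frac1D .$$

Lemma 2 now yields (4). □

The function $G$ cannot be lowered at any $x>0$. To see this, let $n\to\infty$ with $nD=x$. For $p=0$, $q=2x/(n+x)$ and $w=\frac12$, the left side of (4) tends to $e^{-x}$. For $p,q=\frac12(1\mp\sqrt{x/n})$ and $w=(n+1)/2$, it tends to $2\overline\Phi(\sqrt x)$.

## 3. Explicit sample size formulae

We first evaluate $V$. Changing the signs of the samples if necessary, assume that $a+b\ge0$. Put $\lambda=\varepsilon/\eta$. Let $h=2ab/(a+b)$ if $a>0$, and $h=0$ otherwise. The function $v(\mu)$ increases up to $(a+b)/2$ and then decreases. For $\mu>0$, the function $v(\mu)/\mu^2$ increases up to $h$ and then decreases. Consequently,

$$V=\begin{cases}\dfrac{(\lambda-a)(b-\lambda)}{\varepsilon^2}&\text{for } h<\lambda<\dfrac{a+b}2,\\[2mm]\dfrac{(b-a)^2}{4ab\,\eta^2}&\text{for }\lambda\le h,\\[2mm]\dfrac{(b-a)^2}{4\varepsilon^2}&\text{for }\lambda\ge\dfrac{a+b}2 .\end{cases} \tag{7}$$

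The maximum in (3) is attained at $\mu^*=\lambda$, $h$ and $(a+b)/2$, respectively.

Our estimator is built from the interval of Stevens (1950),

$$I=\Big\{m\in[a,b]:\ \frac\delta2\le F_{\theta(m)}(T)\le1-\frac\delta2\Big\}.$$

Since $F_p(T)$ is continuous and nonincreasing in $p$, the set $I$ is either empty or a closed interval $[m_1,m_2]$, whose endpoints can be found by bisection. If $I$ is empty, let $\widehat\mu_\delta=\overline X_n$. Otherwise, let

$$\widehat\mu_\delta=\frac12\Big[\max_{m\in I}\{m-r(m)\}+\min_{m\in I}\{m+r(m)\}\Big]. \tag{8}$$

For $\eta\le1$ this is simply $\frac12[m_1+r(m_1)+m_2-r(m_2)]$. Similar conversions of an interval into a point estimate appear in Mnih et al. (2008). What is new here is the guarantee. Define

$$c_\delta=G^{-1}(\delta)=\max\Big\{z_{\delta/2}^2,\ \ln\frac1\delta\Big\}.$$

**Theorem 2.** *Let $a<b$, $\varepsilon>0$, $\eta>0$ and $\delta\in(0,1)$. Under (1), the estimator $\widehat\mu_\delta$ satisfies (2) provided that*

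$$n\ge c_\delta V. \tag{9}$$

*For $\delta\le0.2$, this condition is $n\ge z_{\delta/2}^2V$.*

The proof is in Appendix B. If (9) is strict, a slightly smaller $\delta$ gives strict inequality in (2).

To compare with Chen and Chen (2015), let $V'$ be (7) with $\eta$ replaced by the smaller margin $3\eta/(3+\eta)$. Then $V'\ge V$ by (3). Comparing cases shows that the quantity $N$ in their Theorem 3 and the quantity $M$ in their Theorem 4 both equal $2V'\ln(2/\delta)$. Since $G(x)<e^{-x/2}$ for $x>0$,

$$c_\delta V<c_{\delta/2}V<2V\ln\frac2\delta\le2V'\ln\frac2\delta . \tag{10}$$

Thus (9) improves both theorems for all parameter values. It also removes their restrictions on $\varepsilon$ and $\eta$.

On the unit interval, the same proof gives a formula that is smaller than (9) in the usual situation $\varepsilon\ll\eta^{3/2}$.

**Corollary 1.** *Let $[a,b]=[0,1]$ and $\eta<2$. Then $\widehat\mu_\delta$ satisfies (2) provided that*

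$$n\ge c_\delta\,\frac{(1-\eta/2)^2}{\varepsilon(\varepsilon+\eta)}. \tag{11}$$

This is also proved in Appendix B. Randomization can be removed at the cost of halving $\delta$.

**Corollary 2.** *Let $\widetilde\mu$ be the smallest median of the conditional law of $\widehat\mu_{\delta/2}$ given $X_1,\ldots,X_n$. Then $\widetilde\mu$ is a function of the samples alone. It satisfies (2) under the conditions of Theorem 2 or Corollary 1, with $c_\delta$ replaced by $c_{\delta/2}$.*

**Proof.** The conditional law does not involve $\mu$. If $|\widetilde\mu-\mu|\ge r(\mu)$, then $|\widehat\mu_{\delta/2}-\mu|\ge r(\mu)$ with conditional probability at least $\frac12$. So the first event is at most twice as likely as the second. □

By (10), this nonrandomized estimator also improves the earlier formulae in every case.

Table 1 compares the sample sizes. The column for Chen (2007) is the exact minimum for $\overline X_n$ with i.i.d. Bernoulli samples. All other columns are valid under (1).

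**Table 1.** Sample sizes for $[a,b]=[0,1]$, $\varepsilon=0.001$ and $\eta=0.1$.

| $\delta$ | Chen and Chen (2015) | Chen (2007) | Theorem 2 | Corollary 1 | Corollary 2 with (11) |
|---|---|---|---|---|---|
| 0.05 | 75,450 | 38,501 | 38,031 | 34,326 | 44,892 |
| 0.01 | 108,368 | 66,501 | 65,686 | 59,288 | 70,408 |
| 0.001 | 155,463 | 108,001 | 107,193 | 96,752 | 108,262 |

## 4. Minimum sample sizes

Let $N^*$ be the least $n$ for which some estimator based on $X_1,\ldots,X_n$, possibly randomized, meets the mixed criterion. In this section $a$, $b$, $\lambda$ and $\delta$ are fixed, $a+b\ge0$, and $\varepsilon\to0$ with $\eta=\varepsilon/\lambda$. We write $z=z_{\delta/2}$.

We call $h<\lambda<(a+b)/2$ the *corner case*, because the hardest mean is then the point where the two margins meet. For the unit interval this means $\varepsilon<\eta/2$. In the corner case, define the positive numbers

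$$\kappa_-=\frac{a+b-2\lambda}{v(\lambda)},\qquad\kappa_+=\frac2\lambda-\kappa_- .$$

With $\operatorname{Ai}$ denoting the Airy function, let $\Lambda$ be the smallest positive root of

$$\kappa_-^{1/3}\frac{\operatorname{Ai}'(-\Lambda\kappa_-^{-2/3})}{\operatorname{Ai}(-\Lambda\kappa_-^{-2/3})}+\kappa_+^{1/3}\frac{\operatorname{Ai}'(-\Lambda\kappa_+^{-2/3})}{\operatorname{Ai}(-\Lambda\kappa_+^{-2/3})}=0. \tag{12}$$

In the other cases, let $\Lambda=0$.

**Theorem 3.** *For every $\delta\in(0,1)$,*

$$N^*=z^2V\Big[1-(\Lambda+o(1))\Big(\frac{2\varepsilon}z\Big)^{2/3}\Big]\qquad\text{as }\varepsilon\to0 .$$

*The same expansion holds if (2) is required only for i.i.d. samples with values in $\{a,b\}$.*

The proof is in Appendix C. It uses the link between second-order minimax estimation and principal eigenvalues of differential operators, which goes back to Bickel (1981) and Levit (1986).

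For $\delta\le0.2$, Theorem 3 shows that (9) is optimal up to a factor $1+O(\varepsilon^{2/3})$. It also shows that dependence costs nothing to this order. For the unit interval, $\Lambda\lambda^{2/3}$ tends to $1.0188\ldots$ as $\lambda\to0$, this being the modulus of the first zero of $\operatorname{Ai}'$. The best possible relative saving on the normal approximation is then about $1.62\,(\eta/z)^{2/3}$.

A change of estimator is necessary for these results. Let $\mathcal B$ be a standard Brownian motion, and define $y_\delta>z$ by $\mathbb P\{\max_{t\le1}|\mathcal B_t|\ge y_\delta\}=\delta$. The stopped random walk used by Kato (2019) gives the following bound.

**Proposition 1.** *If $\overline X_n$ meets the mixed criterion with $n=n(\varepsilon)$, then $\liminf_{\varepsilon\to0}n/V\ge y_\delta^2$.*

**Proof.** Draw independent $\{a,b\}$-valued samples of mean $\mu^*$ until $|\sum_{i\le k}(X_i-\mu^*)|\ge nr(\mu^*)$, and set all later samples equal to $\mu^*$. Then (1) holds, and $\overline X_n$ fails whenever this level is reached by time $n$.

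Suppose that $n/V\to x<y_\delta^2$ along a sequence. If $n$ is bounded along a subsequence, the level is eventually reached at the first step. Otherwise, Donsker's theorem shows that the failure probability tends to $\mathbb P\{\max_{t\le1}|\mathcal B_t|\ge\sqrt x\}>\delta$. Either way, (2) is violated. □

For $\delta=0.05$, we have $y_\delta^2\approx5.02$, whereas $z^2\approx3.84$.

## 5. Illustrations

Chen and Chen (2015) estimate the probability that an uncertain control system is unstable, with $\varepsilon=\delta=10^{-3}$ and $\eta=0.1$. Their formula calls for 155,463 simulations. Corollary 1 gives the same guarantee with 96,752.

They also consider a difference of two population means, with $[a,b]=[-1,10]$, $\varepsilon=\eta=0.1$ and $\delta=0.05$, and report a sample size of 13,408. Here $V=1800$. Theorem 2 requires 6,915 samples, and Corollary 2 requires 9,043.

Finally, take $[a,b]=[0,1]$ and $\eta\le\varepsilon$, so that only the absolute margin matters. For $\delta\le0.2$, condition (9) becomes the textbook rule $n\ge z_{\delta/2}^2/(4\varepsilon^2)$. The familiar figure of 385 samples for $\varepsilon=\delta=0.05$ is therefore rigorous for $\widehat\mu_\delta$ under (1). Hoeffding's inequality asks for 738, and the sample mean needs 391 even for Bernoulli samples (Chen, 2007).

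## 6. Concluding remarks

We have shown that, at the usual confidence levels, rigorous control of the mixed error needs no more samples than the normal approximation suggests. The leading constant is optimal, and in the corner case we have identified the next term. Theorem 2 and its corollaries hold for finite samples, while Theorem 3 is asymptotic. We have not determined the minimum sample size among nonrandomized estimators. It lies between $N^*$ and the bound of Corollary 2.

## Appendix A. Proof of Lemma 2

Let $Q_s=\frac{1+s}2Z_1^2+\frac{1-s}2Z_2^2$ for $0\le s\le1$. The probability $\mathbb P\{Q_s>x\}$ is continuous in $s$. It equals $e^{-x}$ at $s=0$ and $2\overline\Phi(\sqrt x)$ at $s=1$. We show that its maximum is at an endpoint.

For $0<s<1$, put $\alpha=1/(1-s^2)$. Then

$$\mathcal L(u)=\mathbb E e^{-uQ_s}=[(1+u)^2-s^2u^2]^{-1/2}=\sqrt\alpha\,[(u+\alpha)^2-s^2\alpha^2]^{-1/2}.$$

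The Laplace transform in $x$ of $\partial_s\mathbb P\{Q_s\le x\}$ is $\partial_s\mathcal L/u=su\mathcal L^3$. Let $I_0,I_1$ be the modified Bessel functions. Then $\mathcal L^3$ is the transform of a positive multiple of $g(x)=xe^{-\alpha x}I_1(s\alpha x)$. As $g(0)=0$, it follows that $\partial_s\mathbb P\{Q_s\le x\}$ is a positive multiple of $g'(x)$.

Using $(yI_1(y))'=yI_0(y)$, we find that $\partial_s\mathbb P\{Q_s>x\}$ has the sign of

$$d(s)=R(y)-s,\qquad\text{where } R=\frac{I_1}{I_0},\quad y=\frac{sx}{1-s^2}.$$

The identity $R'=1-R/y-R^2$ gives

$$d'(s)+k(s)d(s)=\frac{x(1+s^2)-2}{1-s^2},\qquad k(s)=\frac{dy}{ds}\Big(\frac1y+R(y)+s\Big)>0 .$$

The right side of the differential equation changes sign at most once, from negative to positive. Hence $d(s)\exp\int_{1/2}^sk$, which tends to $0$ as $s\to0$, first decreases and then increases. Either phase may be absent. So $d$ also changes sign at most once, from negative to positive, and the maximum is at an endpoint. □

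## Appendix B. Proofs of Theorem 2 and Corollary 1

Call two points $c-d<c+d$ of $[a,b]$ *separated* if $2d\ge r(c-d)+r(c+d)$.

**Lemma 3.** *If $n\ge c_\delta\,v(c)/d^2$ for every separated pair $c\pm d$, then $\widehat\mu_\delta$ satisfies (2).*

**Proof.** Suppose that $I$ contains a separated pair, and put $p=\theta(c-d)$ and $q=\theta(c+d)$. Then $D=d^2/v(c)$, so $nD\ge c_\delta$. The definition of $I$ and Theorem 1 give

$$\delta\le2\sqrt{[1-F_p(T)]F_q(T)}<G(c_\delta)=\delta,$$

which is impossible.

Hence $m'-r(m')<m+r(m)$ for all $m,m'\in I$. By compactness, the maximum in (8) is strictly below the minimum. It follows that $|\widehat\mu_\delta-m|<r(m)$ for every $m\in I$.

By Lemma 1, $T$ has the continuous distribution function $F_{\theta(\mu)}$. Thus $F_{\theta(\mu)}(T)$ is uniform, and $\mathbb P\{\mu\in I\}=1-\delta$. □

**Proof of Theorem 2.** Since $r$ is convex, a separated pair has $d\ge r(c)$. Therefore $v(c)/d^2\le V$, and Lemma 3 applies.

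For the last assertion, note that $\phi(t)/\overline\Phi(t)<t+1/t\le2t$ for $t\ge1$. So $2\overline\Phi(t)e^{t^2}$ increases on $[1,\infty)$. It exceeds $1$ at $t=z_{0.1}$, because $z_{0.1}^2>1.64>\ln5$. Thus $z_{\delta/2}^2>\ln(1/\delta)$ for $\delta\le0.2$. □

**Proof of Corollary 1.** A separated pair has $2d\ge\varepsilon+\eta(c+d)$. Hence

$$(2-\eta)d\ge\varepsilon(1-c)+(\varepsilon+\eta)c\ge2\sqrt{\varepsilon(\varepsilon+\eta)\,c(1-c)},$$

and Lemma 3 applies. □

## Appendix C. Proof of Theorem 3

Put

$$L=\Big(\frac{2\varepsilon}z\Big)^{2/3},\qquad u(\mu)=\frac{Vr(\mu)^2}{v(\mu)}-1,\qquad\zeta(\mu)=\frac{\sqrt n\,r(\mu)}{\sqrt{v(\mu)}}.$$

Note that $\varepsilon=o(L)$, and that $V$ is a constant multiple of $\varepsilon^{-2}$.

The function $u$ on $(a,b)$ does not depend on $\varepsilon$, and has its minimum $0$ at $\mu^*$. Since $r$ is convex and $\sqrt v$ is concave, the sublevel sets of $u$ are intervals. So $u$ is monotone on each side of $\mu^*$. One-sided Taylor expansions give

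$$u(\mu^*+t)=K(t)+O(t^2),$$

where $K\ge0$ is linear on each half-line. In the corner case, differentiation gives $K(t)=\kappa_\pm|t|$ for $\pm t\ge0$. In the other cases $K$ vanishes on at least one half-line.

If $n=z^2V(1-\gamma L)+O(1)$ for a constant $\gamma$, then, uniformly for bounded $s$,

$$\zeta(\mu^*+Ls)=z\Big[1+\frac L2\big(K(s)-\gamma\big)+o(L)\Big]. \tag{13}$$

**Lemma 4.** *In the corner case, the following assertions hold.*

(I) *There are nonnegative, compactly supported $C^1$ functions $\chi$ with $\int\chi^2=1$ for which $\int(\chi'^2+K\chi^2)$ is arbitrarily close to $\Lambda$.*

(II) *For every $\gamma_1\in(0,\Lambda)$, there is a bounded Lipschitz function $w$ with $w'-w^2+K\ge\gamma_1$ almost everywhere.*

**Proof.** As a function of $\Lambda$, the left side of (12) is negative at $0$ and tends to $+\infty$ at its first positive pole. So the root $\Lambda$ exists, and both arguments in (12) lie to the right of all zeros of $\operatorname{Ai}$. Define

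$$\psi(s)=\frac{\operatorname{Ai}(\kappa_\pm^{1/3}|s|-\Lambda\kappa_\pm^{-2/3})}{\operatorname{Ai}(-\Lambda\kappa_\pm^{-2/3})}\qquad\text{for }\pm s\ge0 .$$

This function is positive, and it is $C^1$ by (12). It satisfies $\psi''=(K-\Lambda)\psi$, and both $\psi$ and $\psi'$ decay faster than exponentially. Integration by parts gives $\int(\psi'^2+K\psi^2)=\Lambda\int\psi^2$. Smooth truncation and normalization prove (I).

The function $\omega=-\psi'/\psi$ satisfies $\omega'-\omega^2+K=\Lambda$. Since $\operatorname{Ai}'(y)/\operatorname{Ai}(y)\sim-\sqrt y$ as $y\to\infty$, we have $\omega(s)^2\sim K(s)$ as $|s|\to\infty$. Let $c=\gamma_1/\Lambda<1$. Put $w=c\omega$ on $[-R,R]$, and extend $w$ continuously by constants. On $(-R,R)$,

$$w'-w^2+K\ge c(\omega'-\omega^2+K)=\gamma_1 .$$

For $\pm s>R$, the left side is at least $K(\pm R)-c^2\omega(\pm R)^2$, which exceeds $\gamma_1$ when $R$ is large. This proves (II). □

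**Lemma 5.** *For $x,y\ge0$, $\zeta>0$ and $t\in\mathbb R$,*

$$x^2\overline\Phi(\zeta+t)+y^2\overline\Phi(\zeta-t)\ge(x^2+y^2)\overline\Phi(\zeta)-\frac{\phi(\zeta)}\zeta(x-y)^2 .$$

**Proof.** By continuity we may assume $x,y>0$. Put $\ell=\ln(x/y)$. The left side is smallest at $t=\ell/\zeta$, where it equals $xy\Psi(\ell)$ with

$$\Psi(\ell)=e^\ell\,\overline\Phi(\zeta+\ell/\zeta)+e^{-\ell}\,\overline\Phi(\zeta-\ell/\zeta).$$

We have $\Psi(0)=2\overline\Phi(\zeta)$, $\Psi'(0)=0$ and $\Psi''=\Psi-2\zeta^{-1}\phi(\zeta)e^{-\ell^2/(2\zeta^2)}$. Hence

$$\begin{aligned}\Psi(\ell)&=2\overline\Phi(\zeta)\cosh\ell-\frac{2\phi(\zeta)}\zeta\int_0^{|\ell|}\sinh(|\ell|-s)\,e^{-s^2/(2\zeta^2)}ds\\&\ge2\overline\Phi(\zeta)\cosh\ell-\frac{2\phi(\zeta)}\zeta(\cosh\ell-1).\end{aligned}$$

Multiplying by $xy$ completes the proof. □

**Lemma 6.** *Let $\gamma>\Lambda$ and $n=\lfloor z^2V(1-\gamma L)\rfloor$. For small $\varepsilon$, no estimator satisfies (2) for all i.i.d. samples with values in $\{a,b\}$.*

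**Proof.** Suppose that such an estimator exists along a sequence $\varepsilon\to0$. For $\eta<1$, the maps $m\mapsto m\pm r(m)$ are increasing bijections of $\mathbb R$. We may therefore define $\mu_j$ and $t_j$, $j\in\mathbb Z$, by

$$\mu_0=\mu^*,\qquad t_j=\mu_j+r(\mu_j)=\mu_{j+1}-r(\mu_{j+1}).$$

Fix a nonnegative, compactly supported $C^1$ function $\chi$ with $\int\chi^2=1$. Put $\Delta=2r(\mu^*)/L$, which tends to $0$, and $x_j=\chi(j\Delta)$. Only indices $|j|=O(1/\Delta)$ will matter. For these, $\mu_j-\mu^*=O(L)$, so $r(\mu_j)=r(\mu^*)+O(\varepsilon L)$ and

$$\mu_j=\mu^*+Lj\Delta+O(L^2).$$

In particular, $\mu_j\in(a,b)$. Write $\zeta_j=\zeta(\mu_j)$. By (13),

$$\overline\Phi(\zeta_j)=\frac\delta2-\frac{z\phi(z)}2L\,[K(j\Delta)-\gamma]+o(L). \tag{14}$$

Let $\mathbb P_j$ refer to i.i.d. $\{a,b\}$-valued samples of mean $\mu_j$. By (2), $\mathbb P_j\{\widehat\mu\ge t_j\}+\mathbb P_j\{\widehat\mu\le t_{j-1}\}\le\delta$. Multiplying by $x_j^2$, summing and regrouping gives

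$$\delta\sum_jx_j^2\ge\sum_j\Big[x_j^2\,\mathbb P_j\{\widehat\mu\ge t_j\}+x_{j+1}^2\,\mathbb P_{j+1}\{\widehat\mu<t_j\}\Big].$$

Each bracket is a weighted sum of the error probabilities of a test between $\mu_j$ and $\mu_{j+1}$. By the Neyman–Pearson lemma, this sum is minimized by a test that thresholds $\overline X_n$. We have

$$\frac{v(\mu_{j+1})}{v(\mu_j)}=1+O(\varepsilon),\qquad\frac{\sqrt n\,(\mu_{j+1}-\mu_j)}{\sqrt{v(\mu_j)}}=2\zeta_j+O(\varepsilon).$$

By the Berry–Esseen theorem, the errors of a threshold test are therefore $\overline\Phi(\zeta_j+t)+O(\varepsilon)$ and $\overline\Phi(\zeta_j-t)+O(\varepsilon)$ for some $t$. The remainders are uniform in $j$ and in the threshold. Lemma 5 now gives

$$\delta\sum_jx_j^2\ge\sum_j\Big[(x_j^2+x_{j+1}^2)\big(\overline\Phi(\zeta_j)-O(\varepsilon)\big)-\frac{\phi(\zeta_j)}{\zeta_j}(x_{j+1}-x_j)^2\Big].$$

Insert (14), cancel $\delta\sum_jx_j^2$, and multiply by $\Delta/(z\phi(z)L)$. The ratio $\Delta^2/(z^2L)=(r(\mu^*)/\varepsilon)^2$ is constant, so convergence of Riemann sums yields

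$$\gamma\le\int K\chi^2+\Big(\frac{r(\mu^*)}\varepsilon\Big)^2\int\chi'^2 .$$

In the corner case $r(\mu^*)=\varepsilon$, and Lemma 4(I) gives $\gamma\le\Lambda$. In the other cases, spreading $\chi$ over a half-line on which $K=0$ gives $\gamma\le0=\Lambda$. Both conclusions contradict $\gamma>\Lambda$. □

**Lemma 7.** *Let $\gamma<\Lambda$ and $n=\lceil z^2V(1-\gamma L)\rceil$. For small $\varepsilon$, some estimator satisfies (2) for all processes obeying (1).*

**Proof.** In the corner case, choose $\gamma_1\in(\max(\gamma,0),\Lambda)$ and take $w$ from Lemma 4(II). Otherwise take $w=0$. Define

$$Y=a+(b-a)\frac Sn,\qquad M(m)=m+\frac{L^2}2\,w\Big(\frac{m-\mu^*}L\Big).$$

Since $M'=1+O(L)$ almost everywhere, $M$ is an increasing bijection of $\mathbb R$ for small $\varepsilon$. We use the estimator $M^{-1}(Y)$.

Write $r=r(\mu)$ and $s=(\mu-\mu^*)/L$. The estimator succeeds exactly when $Y\in(M(\mu-r),M(\mu+r))$. This interval has half-length $r(1+Ld/2)$ and midpoint $\mu+r\sqrt L\,\beta/z$, where

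$$d=\frac{w(s+r/L)-w(s-r/L)}{2r/L},\qquad\beta=\frac\varepsilon r\cdot\frac{w(s+r/L)+w(s-r/L)}2 .$$

Here $|d|\le\|w'\|_\infty$ and $|\beta|\le\|w\|_\infty$. So, for small $\varepsilon$, the interval contains $(\mu-\varepsilon/2,\mu+\varepsilon/2)$. By Lemma 1 and Chebyshev's inequality, the failure probability is at most $4v(\mu)/(n\varepsilon^2)$. This is below $\delta$ when $v(\mu)\le v_0$, for a suitable constant $v_0>0$.

For $v(\mu)>v_0$, the Berry–Esseen theorem gives the failure probability as

$$\sum_\pm\overline\Phi\Big(\zeta(\mu)\Big[1+\frac{Ld}2\pm\frac{\sqrt L\,\beta}z\Big]\Big)+O(\varepsilon),$$

uniformly in $\mu$. The sum decreases as $\zeta(\mu)$ increases. Suppose that $\zeta(\mu)\ge z[1+\frac L2(k-\gamma)+o(L)]$ with $k$ bounded. Taylor expansion at $z$ then bounds the failure probability by

$$\delta-z\phi(z)L\,\big[k-\gamma+d-\beta^2+o(1)\big]. \tag{15}$$

It remains to choose $k$ so that the bracket is uniformly positive.

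Outside the corner case, $d=\beta=0$, and we may take $k=0$ because $u\ge0$. The bracket is $-\gamma+o(1)$, and $\gamma<0$.

In the corner case, fix $R_1$ so large that

$$k_1=\min\{K(R_1),K(-R_1)\}\ge\gamma_1+\|w'\|_\infty+\|w\|_\infty^2 .$$

For $|s|>R_1$, the monotonicity of $u$ and (13) allow $k=k_1$. Then $k+d-\beta^2\ge\gamma_1$.

For $|s|\le R_1$, take $k=K(s)$. Here $r/\varepsilon\to1$ and $r/L\to0$, so $\beta=w(s)+o(1)$. Averaging the inequality of Lemma 4(II) over $[s-r/L,s+r/L]$ gives $d\ge\gamma_1+w(s)^2-K(s)-o(1)$.

In both regions the bracket in (15) is at least $\gamma_1-\gamma-o(1)$, uniformly in $\mu$. This proves the lemma. □

An estimator may ignore samples, so Lemma 6 also excludes every smaller $n$. Letting $\gamma\to\Lambda$ in Lemmas 6 and 7 proves both assertions of Theorem 3. □
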